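# The Price of Feedback in Online Bayesian Experimental Design for Partially Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian experimental design (BED) for state-space models estimates the expected information gain (EIG) from simulated latent states and uses the estimate to choose the next experiment. Recent methods do this at a cost linear in the horizon $T$. Their guarantees treat the experimental history as fixed, although that history is steered by the simulation noise. We determine the worst-case cost of this feedback. We construct models in which the EIG along any externally chosen history can be estimated with $O(T)$ simulations, yet every algorithm that chooses its own designs with $o(T^{3/2})$ simulations does essentially no better than random design. The bound allows look-ahead, replay of past data and offline training. Conversely, in every model, $O(\sqrt T)$ copies of an estimator that is accurate on fixed histories suffice to choose near-greedy designs. More precisely, with $A$ designs and a latent memory of $L$ steps, the optimal cost on our models is $\Theta(T\sqrt L\log A)$. Under partial observability, online design is therefore strictly harder than online evaluation of designs.

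## 1 Introduction

An experimenter who can adapt to the data should learn faster than one who cannot. Sequential BED makes this precise by scoring each candidate design $\xi$ by the information that its outcome is expected to carry about a parameter $\theta$ (Lindley, 1956; Rainforth et al., 2024).

In a partially observed dynamical system, the score involves an integral over a hidden trajectory and must be estimated by simulation. A fresh trajectory for step $t$ takes $t$ simulated transitions, so fresh estimates at every step cost order $T^2$ in total. Pérez-Vieites et al. (2025) avoid this by carrying one nested particle filter (NPF; Crisan and Míguez, 2018) through the experiment and maximizing the EIG computed from its particles. Their method, BAD-PODS, has linear cost and constant memory, and they prove consistency of its EIG estimator.

That guarantee, like the filtering theory behind it, holds the history fixed. In deployment the same particles choose the designs, the designs act on the system, and the particles are then asked about the result. Designs can thus overfit the simulation noise, and the effect can accumulate over time. This raises a question that does not depend on any particular filter: *if designs can be evaluated at linear cost, can they also be chosen at linear cost?* In general they cannot, and we find the exact order of the gap.

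**Contributions.** We prove (i) a *lower bound* of order $T\sqrt L\log A$ simulations for every simulation-based algorithm, on models whose EIG can be evaluated with $O(T)$ simulations; (ii) a *reduction*, valid in every model, that turns any fixed-history estimator into a closed-loop design method with overhead $O(\sqrt L\log A)$; and (iii) that the two bounds *match*. For $L=T$ the optimal cost is $\Theta(T^{3/2}\log A)$. The lower bound is the main result. The reduction adapts ideas from adaptive data analysis, which are credited in Section 4.

## 2 Background

### 2.1 Sequential Bayesian Experimental Design

At step $t$ a design $\xi_t\in\Omega$ is chosen and $y_t$ is observed. The history is $h_t=(\xi_{1:t},y_{1:t})$, and a *policy* specifies the law of $\xi_t$ given $h_{t-1}$. The EIG $\mathcal I_t(\xi)$ is the mutual information between $\theta$ and $y_t$ given the realized history $h_{t-1}$ and $\xi_t=\xi$. Performance is measured by the total EIG,

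$$\mathrm{TEIG}=\sum_{t=1}^T\mathbb E\,\mathcal I_t(\xi_t)=I(\theta;h_T).$$

The *oracle* is the policy that maximizes the exact $\mathcal I_t$ at every step. For finite $\Omega$ we write $A=|\Omega|$.

### 2.2 State-Space Models and Simulation Cost

We use the state-space model (SSM)

$$x_t\sim f(\cdot\mid x_{t-1},\theta,\xi_t),\qquad y_t\sim g(\cdot\mid x_t,\theta,\xi_t),$$

where the state may include a clock. A *simulation-based algorithm* reaches the model through *handles*, which are opaque references to simulated states.

- One *call* returns a handle to a draw of $x_0$.
- Given a handle to $x$ and a value of $\theta$, one *call* returns, for every $\xi\in\Omega$, a handle to an independent draw from $f(\cdot\mid x,\theta,\xi)$.
- Evaluating $g$ at a handle is free.

Handles can be stored and reused at any time, before or during the experiment. Memory and all other computation are unlimited. This covers bootstrap filters, NPFs, SMC² (Chopin et al., 2013), tree search, and policies trained on simulated data. The cost is the expected number of calls.

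### 2.3 Passive Estimators

Let $U_t(\xi)\in[0,1]$ be a utility determined by $h_{t-1}$ and $\xi$. The main case is $U_t=\mathcal I_t/c_t$ for a known bound $c_t$, but non-myopic utilities are also allowed.

**Definition 2.1.** A *passive estimator with window $L$* outputs

$$\widehat U_t(\xi)=\Psi_t(h_{t-1},\xi;W_{t-L+1},\dots,W_t)\in[0,1],$$

where the $W_s$ are independent seeds, including the simulator's randomness. Let $\overline U_t(\xi)$ be the average of $\widehat U_t(\xi)$ over the seeds, with the history held fixed. The estimator has *bias* $\varepsilon$ if $\mathbb E|\overline U_t(\xi_t)-U_t(\xi_t)|\le\varepsilon$ for every $t$ and every policy.

Every streaming filter has window $T$. The bias condition involves no feedback, so fixed-history theory can verify it. For example, let $\Omega$ be finite and let the estimator be consistent at every fixed history. Then its bias tends to zero by dominated convergence, because the expectation under any policy is at most the sum of the expectations under the $A^t$ fixed design sequences.

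## 3 Proposed Method and Its Optimality

We first give a way to close the loop, then show that no algorithm improves on its cost in the worst case.

### 3.1 Design by Committee

The method runs several independent estimators and randomizes the design so that none of them has much influence on it.

> **Algorithm 1.** Inputs: $K$ independent copies of a passive estimator, a probability measure $\nu$ on $\Omega$, and $\lambda>0$. For $t=1,\dots,T$:
>
> 1. Obtain $\widehat U_t^k$ from each copy $k$.
> 2. Draw $\xi_t$ from $q_t(d\xi)\propto\exp\big(\frac\lambda K\sum_k\widehat U_t^k(\xi)\big)\,\nu(d\xi)$.
> 3. Observe $y_t$ and pass $(\xi_t,y_t)$ to every copy.

**Theorem 3.1.** *Consider any SSM and any passive estimator with window $L$ and bias $\varepsilon$. Let $H>0$ and $\lambda=(2KH/\sqrt L)^{1/2}$. For every $t$ and every kernel $\rho_t(\cdot\mid h_{t-1})$ with $\mathrm{KL}(\rho_t\|\nu)\le H$, Algorithm 1 satisfies*

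$$\mathbb E\Big[\int U_t\,d\rho_t-U_t(\xi_t)\Big]\le2\varepsilon+\sqrt{\frac{2H\sqrt L}{K}}.$$

The proof, in Appendix A, bounds the information that the history contains about the seeds of any one copy.

For finite $\Omega$, take $\nu$ uniform, $H=\log A$, and $\rho_t$ the point mass at the best design. With $U_t=\mathcal I_t/c_t$ and $K\ge\varepsilon^{-2}\sqrt L\log A$, we obtain

$$\sum_t\mathbb E\Big[\max_\xi\mathcal I_t(\xi)-\mathcal I_t(\xi_t)\Big]\le4\varepsilon\sum_tc_t.$$

For $\Omega=[0,1]^d$ and $U_t$ that is $G$-Lipschitz in the supremum norm, with $G>\varepsilon$, take $\nu$ uniform and $\rho_t$ uniform on a cube of side $\varepsilon/G$ containing a maximizer. This replaces $\log A$ by $d\log(G/\varepsilon)$ and adds $\varepsilon$ to the error.

### 3.2 A Lower Bound for All Algorithms

**Theorem 3.2.** *Let $A,D\ge2$, let $L\ge2$ be even, and let $T$ be a multiple of $L$. Put*

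$$\mu=\frac1{1+\lfloor\log_2A\rfloor},\qquad\Delta=\frac{\log D}{100}.$$

*There is a random SSM with $A$ designs, $D$ parameter values, and finite state and observation spaces, whose latent state is redrawn independently of the past every $L$ steps, with the following properties. TEIG and cost are averaged over the draw of the model, and algorithms may know its distribution.*

*(a) Evaluation is cheap. For every $n$ there is a passive estimator of $U_t=50T\,\mathcal I_t/\log D$ with window $L$ that makes at most $3n$ expected calls per step. In every realization of the model, at every fixed history and design, its mean absolute error is at most $n^{-1/2}$.*

*(b) Design matters. The oracle has $\mathrm{TEIG}\ge\Delta(\mu+0.15)$, and uniformly random designs have $0.98\,\Delta\mu\le\mathrm{TEIG}\le\Delta\mu$.*

*(c) Design is expensive. Every simulation-based algorithm of cost $Q$ has*

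$$\mathrm{TEIG}\le\Delta\Big(\mu+\frac{52\,Q}{T\sqrt L\,\log_2A}\Big).$$

*(d) The bound is attained. Algorithm 1 reaches $\mathrm{TEIG}\ge\Delta(\mu+0.1)$ at cost $O(T\sqrt L\log A)$, with a universal constant.*

The model is described in Section 5. Part (b) is proved in Appendix B, part (c) in Appendix C, and parts (a) and (d) in Appendix D.

### 3.3 The Optimal Cost

Parts (c) and (d) together give the following.

**Corollary 3.3.** *On the models of Theorem 3.2, the least cost of reaching $\mathrm{TEIG}\ge\Delta(\mu+0.1)$ is $\Theta(T\sqrt L\log A)$, with universal constants.*

In particular, the factor $\sqrt L\log A$ in the number of copies needed by Theorem 3.1 cannot be reduced.

Now fix $A$ and take $L=T$. A method with a bounded number of particles has cost $O(T)$. By (b) and (c), it improves on random designs by a factor of at most $1/0.98+o(1)$, and the same holds for every method of cost $o(T^{3/2})$. The oracle has $\mathrm{TEIG}\ge0.49\Delta$ (Appendix B), so it outperforms all such methods by a factor of order at least $\log A$. This is compatible with consistency results that fix $T$ and let the number of particles grow.

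## 4 Related Work

Particle methods for BED have been developed for fully observed dynamics (Iqbal et al., 2024) and for partially observed dynamics (Pérez-Vieites et al., 2025). Their analysis draws on particle error bounds for a fixed data sequence, such as those of Crisan and Míguez (2018). See Del Moral and Gerber (2026) for recent bounds of this kind.

Several works analyze particles under control. Du et al. (2021) treat linear systems with Lipschitz policies, and Lim et al. (2023) assume bounded importance weights on whole trajectories. Bayraktar et al. (2026) obtain sharp rates in the number of particles for smooth controlled filtering, and Tan and Xu (2026) assume uniform mixing. These results concern particular approximations. Golowich et al. (2026) prove a nearly logarithmic lower bound on the number of particles for sampling methods without look-ahead. We know of no earlier lower bound that separates choosing designs from evaluating them for all simulation-based algorithms.

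The tools come from adaptive data analysis (Dwork et al., 2015a; Bassily et al., 2016). Algorithm 1 uses the exponential mechanism of McSherry and Talwar (2007). Hiding the randomness of about $\sqrt T$ copies of an algorithm is due to Hassidim et al. (2020) and was developed further by Beimel et al. (2022). Our proof follows the mutual-information arguments of Russo and Zou (2020) and Feldman and Steinke (2018). Theorem 3.1 is a version of these ideas with a window and a bias-only hypothesis.

The lower bound builds on fingerprinting codes (Tardos, 2003) and their interactive form (Hardt and Ullman, 2014; Steinke and Ullman, 2015). These show that answering $T$ adaptive queries requires order $\sqrt T$ samples. Related separations for streaming and dynamic algorithms appear in Kaplan et al. (2021) and Beimel et al. (2022). We borrow Beta priors for selection from Steinke and Ullman (2017), and centring by a reference sample from Dwork et al. (2015b).

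An interactive fingerprinting adversary cannot simply be placed inside an SSM. Its opponent must commit to each answer, whereas a simulator lets the algorithm try counterfactual designs, watch the adversary react, and rewind. The delay, the observed coin and the charging argument below are what make the bound hold against such algorithms.

## 5 A Model Where Design Is Harder than Evaluation

Set

$$\ell=L/2,\quad\beta=\lfloor\log_2A\rfloor,\quad b=\lceil\sqrt\ell\,\rceil,\quad Z=\lceil4\sqrt\ell\,\rceil,\quad\delta=\frac1{50T}.$$

The parameter $\theta$ is uniform on $\{1,\dots,D\}$. Time is divided into blocks, each with $\ell$ *idle* steps followed by $\ell$ *active* steps. We suppress the block index.

**The random model.** A *node* $v$ is a sequence of at most $\ell$ pairs $(a,z)\in\Omega\times\{0,1\}$. We write $|v|$ for its length, $v|_i$ for its prefix of length $i$, and $v(a,z)$ for its extension by one pair. For every block, every node with $|v|<\ell$ and every $a\in\Omega$, draw independently

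$$p_{v,a}\sim\mathrm{Beta}(1,\beta),\qquad\text{so that }\mathbb E\,p_{v,a}=\mu.$$

The collection $p$ specifies the model. It is distinct from the parameter $\theta$.

**Types.** A *type* $\tau$ is a table of independent bits $c_{v,a},c'_{v,a}\sim\mathrm{Bernoulli}(p_{v,a})$. It determines a score $s$ and an indicator $\alpha$ through $s(\emptyset)=0$ and

$$\alpha(v)=\mathbf 1\big\{|s(v|_i)|<Z\text{ for all }0\le i\le|v|-b\big\},$$

$$s\big(v(a,z)\big)=s(v)+\alpha(v)\,(c_{v,a}-c'_{v,a}).$$

The type is *alive* at $v$ if $\alpha(v)=1$. Put $e_{v,a}=\alpha(v)c_{v,a}$.

**Dynamics and observations.** The state consists of a clock, a type and a node, and $x_0$ is constant.

- The first step of a block draws a fresh type and sets the node to $\emptyset$.
- The other idle steps only advance the clock. Every idle step emits $(0,*)$.
- At an active step with design $a$, a fair coin $z$ is drawn and the node moves from $v$ to $v(a,z)$. The observation is $(z,\theta)$ with probability $\delta e_{v,a}$, and $(z,*)$ otherwise.

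We call an observation $(z,\theta)$ a *disclosure*. The new state records $a$ and $z$, so this is an SSM of the form in Section 2.2. The current node is known from the history, and the type is hidden.

**Why the model is hard.** The best design maximizes $p_{v,a}$, which the algorithm can learn only through simulated types. The idle steps make each type cost $\ell$ calls, so types must be reused. A design chosen from a type's bits is correlated with those bits, which moves that type's score. Once the score reaches $Z$, the type soon dies and becomes useless. The true type has almost no effect on the designs and almost always survives.

Deaths themselves leak information, which the algorithm could try to collect by simulating ahead. Three features limit this. The reference bits $c'$ ensure that a look-ahead learns only one extra bit about $p_{v,a}$ per type. The delay makes that bit cost more than $b$ calls. The coin $z$ sends the experiment away from those calls half of the time, so they cannot be recycled.

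**Results.** Table 1 summarizes Theorem 3.2.

| Method | Calls | $\mathrm{TEIG}/\Delta$ |
|---|---|---|
| Oracle | exact model | $\ge\mu+0.15$ |
| Algorithm 1 | $O(T\sqrt L\log A)$ | $\ge\mu+0.1$ |
| Any algorithm | $o(T\sqrt L\log A)$ | $\le\mu+o(1)$ |
| Random | $0$ | between $0.98\mu$ and $\mu$ |

*Table 1. Proved guarantees. Evaluating the normalized EIG to fixed accuracy along a given history takes $O(T)$ calls.*

## 6 Conclusions

Letting a Monte Carlo estimator choose its own experiments costs a factor $\Theta(\sqrt L\log A)$ in the worst case. For systems with long memory, this rules out a general linear-cost method for online BED, even when designs are cheap to evaluate. A randomized committee of passive estimators attains the optimal rate.

The lower bound concerns simulator access and does not apply to methods that exploit an analytic description of the model. The hard model has exponentially many states, and its designs affect the dynamics. Whether the same gap occurs when designs affect only the observations remains open. We have also not matched the dependence on the accuracy $\varepsilon$.

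## Impact Statement

This work is theoretical. It identifies a way in which simulation-driven experiments can fail despite accurate fixed-history diagnostics, and gives a safeguard against it.

## Appendix A. Proof of Theorem 3.1

**Influence of one copy.** Let $q\propto e^\phi q^\circ$, where $\phi$ takes values in an interval of length $r$. Put $\psi(u)=\log\int e^{u\phi}dq^\circ$. Since $\psi''$ is a variance of $\phi$, it is at most $r^2/4$. Hence

$$\mathrm{KL}(q\|q^\circ)=\psi'(1)-\psi(1)=\int_0^1u\,\psi''(u)\,du\le r^2/8.\tag{1}$$

Fix $t$ and $k$, and let $W=(W^k_{t-L+1},\dots,W^k_t)$ be the seeds of copy $k$ in the current window. Let $P$ be the joint law of all seeds and of the experiment up to the choice of $\xi_t$. Define $P^\circ$ in the same way, but delete the term $\lambda\widehat U_s^k/K$ from the exponent at every step $s$ with $t-L<s\le t$. The chain rule and (1) give

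$$\mathrm{KL}(P\|P^\circ)\le\frac{L\lambda^2}{8K^2}.$$

Under $P^\circ$, no design up to step $t$ uses $W$. Thus $W$ is independent of $(h_{t-1},\xi_t)$ under $P^\circ$, and it has the same marginal law as under $P$. Mutual information is the least divergence from the joint law to a product law, so

$$I_P\big(W;(h_{t-1},\xi_t)\big)\le\frac{L\lambda^2}{8K^2}.$$

By Pinsker's inequality, replacing $W$ with an independent copy changes the expectation of any $[0,1]$-valued function of $(W,h_{t-1},\xi_t)$ by at most

$$\gamma=\frac{\lambda\sqrt L}{4K}.$$

**Accuracy in closed loop.** Apply this to $\widehat U^k_t(\xi_t)$ and to $\int\widehat U_t^k\,d\rho_t$. The replacement turns their expectations into those of $\overline U_t(\xi_t)$ and $\int\overline U_t\,d\rho_t$.

The seeds affect the system only through the designs. The history therefore has the same law as under the policy $P(\xi_s\in\cdot\mid h_{s-1})$. Apply the bias condition to this policy, and to the policy that follows it until step $t-1$ and then uses $\rho_t$. With $V_t=K^{-1}\sum_k\widehat U_t^k$, averaging over $k$ gives

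$$\big|\mathbb E[V_t(\xi_t)-U_t(\xi_t)]\big|\le\varepsilon+\gamma,\qquad\Big|\mathbb E\int(V_t-U_t)\,d\rho_t\Big|\le\varepsilon+\gamma.$$

**Optimization error.** The law $q_t$ maximizes $\int V_t\,dq-\lambda^{-1}\mathrm{KL}(q\|\nu)$ over $q$. Therefore $\int V_t\,dq_t\ge\int V_t\,d\rho_t-H/\lambda$. Combining the three bounds,

$$\mathbb E\Big[\int U_t\,d\rho_t-U_t(\xi_t)\Big]\le2\varepsilon+\frac H\lambda+\frac{\lambda\sqrt L}{2K}.$$

The stated value of $\lambda$ gives the result. ∎

## Appendix B. Information Gain in the Hard Model

From now on, sums over $t$ run over the $T/2$ active steps. The EIG is zero at idle steps. Note that $\delta(T/2)\log D=\Delta$.

### B.1 Scores

**Lemma B.1.** *For every type and node, $|s(v)|\le Z+b$. For fixed $p$ and $v$, a fresh type is alive at $v$ with probability at least $0.999$.*

*Proof.* The score moves in integer steps of size at most one. After its absolute value first reaches $Z$, it can make at most $b$ further moves.

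For a fresh type, $s(v|_i)$ is a martingale in $i$ with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, it reaches $\pm Z$ with probability at most $2e^{-Z^2/(2\ell)}\le2e^{-8}<0.001$. ∎

### B.2 The Blank Run

Fix a design rule, which may be a simulation-based algorithm or the oracle. Draw the coins $z_t$ of the true state in advance. The *blank run* is the execution of the rule on the observations $(z_t,*)$. Let $v_t$ be its node just before active step $t$, and let $a_t$ be its design at that step.

The real experiment agrees with the blank run until the first disclosure. Given $p$, the true types are independent of the blank run. Conditionally on $p$ and the blank run, the probability of no disclosure is at least $1-\delta T/2=0.99$.

**Lemma B.2.** *There are random variables $\kappa_t\in[0.98,1]$ such that*

$$\mathrm{TEIG}=\delta\log D\sum_t\mathbb E[\kappa_t\,p_{v_t,a_t}],\tag{2}$$

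$$\sum_t\mathbb E\max_a\mathcal I_t(a)=\delta\log D\sum_t\mathbb E\big[\kappa_t\max_ap_{v_t,a}\big].\tag{3}$$

*Proof.* Fix $p$. After a disclosure, $\theta$ is known and $\mathcal I_t=0$. Before a disclosure, $\theta$ is uniform and independent of the state. The posterior of the current type is then its prior reweighted by

$$w(\tau)=\prod_r\big(1-\delta e_{v_r,a_r}(\tau)\big)\in[0.99,1],\tag{4}$$

where $r$ runs over the earlier active steps of the block.

Both $w$ and $\alpha(v_t)$ depend only on table entries at strict ancestors of $v_t$. They are therefore independent of $c_{v_t,a}$. The next observation either discloses $\theta$ or says nothing about it, so

$$\mathcal I_t(a)=\delta\log D\;\mathbb E[e_{v_t,a}\mid h_{t-1}]=\delta\log D\;p_{v_t,a}\,\mathbb P\big(\alpha(v_t)=1\mid h_{t-1}\big).\tag{5}$$

Let $\kappa_t$ be the conditional probability, given $p$ and the blank run, that there is no disclosure before $t$ and that the true type is alive at $v_t$. By Lemma B.1, $\kappa_t\ge0.99\cdot0.999>0.98$.

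For fixed $p$, the design is conditionally independent of the true state given the history. Taking expectations in (5) therefore gives (2) and (3). ∎

### B.3 Proof of Theorem 3.2(b)

Write $p_{v,a}=1-Y_a^{1/\beta}$ with independent uniform variables $Y_a$. By Jensen's inequality,

$$\mathbb E\max_ap_{v,a}\ge1-(A+1)^{-1/\beta}.$$

If $\beta=1$, this is at least $2/3$, while $\mu=1/2$. If $\beta\ge2$, it is at least $1/2$, while $\mu\le1/3$. In both cases it is at least $\max\{1/2,\ \mu+1/6\}$.

Call a rule *one-step* if, for every active step $t$ and node $v$, the event $\{v_t=v\}$ is independent of the vector $(p_{v,a})_{a\in\Omega}$ of that block. For such a rule, (3) gives

$$\sum_t\mathbb E\max_a\mathcal I_t(a)\ge0.98\,\Delta\max\{1/2,\ \mu+1/6\}\ge\Delta\max\{0.49,\ \mu+0.15\}.\tag{6}$$

By (5), the oracle maximizes $p_{v_t,a}$ in its blank run. It is therefore one-step, and (6) bounds its TEIG from below. For uniformly random designs $\mathbb E\,p_{v_t,a_t}=\mu$, and (2) gives the remaining claim. ∎

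## Appendix C. Proof of Theorem 3.2(c)

Assume $Q<\infty$, and let $C$ be the number of calls in the blank run. The real experiment coincides with that run with conditional probability at least $0.99$, so

$$\mathbb E\,C\le Q/0.99.\tag{7}$$

The rest of the proof concerns the blank run only.

Number the simulated types in each block in order of creation. Given $p$, their tables are independent, and we draw them all in advance. A simulated type is *opened* once the algorithm holds a handle to it at an active step. Opening a type requires $\ell$ calls whose inputs are idle-step handles of that type. Hence

$$\text{at most }C/\ell\text{ types are opened.}\tag{8}$$

Call a handle *deep for $(v,a)$* if its node $v'$ extends $v(a,z)$ for some $z$ and $|v'|\ge|v|+b+2$. At the moment when $a_t$ is chosen, define:

- $\mathcal R_t$, the set of opened types of the current block that are alive at $v_t$;
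- $\mathcal D_t\subseteq\mathcal R_t$, the set of those for which a handle deep for $(v_t,a_t)$ has been created.

The total score increment of the opened types at step $t$ is

$$X_t=\sum_{i\in\mathcal R_t}\big(c_{v_t,a_t}(\tau_i)-c'_{v_t,a_t}(\tau_i)\big).$$

We show that good designs force $X_t$ or $|\mathcal D_t|$ to be large, and then bound the totals of both.

### C.1 Good Designs Move the Scores

**Lemma C.1.** *For every active step $t$,*

$$(1+\beta)\,\mathbb E\,p_{v_t,a_t}-1\le\mathbb E\,X_t+2\,\mathbb E|\mathcal D_t|.$$

*Proof.* Fix a node $v$ of the appropriate length and a design $a$. In the block of step $t$, abbreviate

$$\pi=p_{v,a},\qquad c_i=c_{v,a}(\tau_i),\qquad c_i'=c'_{v,a}(\tau_i).$$

Let $\mathcal H$ contain all other randomness of the blank run: the other entries of $p$, the other table entries, all coins, and the algorithm's seed. Given $\mathcal H$, we have $\pi\sim\mathrm{Beta}(1,\beta)$. Given $\pi$ as well, the bits $c_i,c_i'$ are independent $\mathrm{Bernoulli}(\pi)$. Whether type $i$ is alive at $v$ is determined by $\mathcal H$.

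*What the algorithm can see.* The likelihood at a handle with node $v'$ of length $k\ge1$ depends on its type only through $\alpha(v'|_{k-1})$ and the bit $c$ of the last move. That indicator depends only on scores at depths at most $k-1-b$. The bit $c_i'$ first enters a score at depth $|v|+1$, at the nodes $v(a,z)$. Consequently:

- if type $i$ is unopened, or is not alive at $v$, no available likelihood value depends on $c_i$ or $c_i'$;
- a likelihood value can depend on $c_i'$ only if its handle is deep for $(v,a)$.

Given $\mathcal H$, we can therefore execute the run from its start while revealing bits as follows. For each type $i$ alive at $v$, reveal $c_i$ when the type is opened, and reveal $c_i'$ when its first handle deep for $(v,a)$ is created. Stop when $a_t$ is chosen.

Let $\mathcal G$ be generated by $\mathcal H$ and the record of revealed bits. The event $E=\{v_t=v,\ a_t=a\}$ belongs to $\mathcal G$. On $E$, the revealed bits are $(c_i)_{i\in\mathcal R_t}$ and $(c_i')_{i\in\mathcal D_t}$.

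*The posterior.* The record is almost surely finite. Each decision to reveal a bit or to stop depends only on $\mathcal H$ and earlier revealed bits. A record with $n_1$ ones and $n_0$ zeros thus has likelihood $\pi^{n_1}(1-\pi)^{n_0}$. On $E$, Beta–Bernoulli conjugacy gives

$$\widehat\pi:=\mathbb E[\pi\mid\mathcal G]=\frac{1+\sum_{\mathcal R_t}c_i+\sum_{\mathcal D_t}c_i'}{1+\beta+|\mathcal R_t|+|\mathcal D_t|},$$

and every unrevealed bit has conditional mean $\widehat\pi$. It follows that, on $E$,

$$(1+\beta)\widehat\pi-1=\sum_{\mathcal R_t}(c_i-\widehat\pi)+\sum_{\mathcal D_t}(c_i'-\widehat\pi),$$

$$\mathbb E[X_t\mid\mathcal G]=\sum_{\mathcal R_t}(c_i-\widehat\pi)-\sum_{\mathcal D_t}(c_i'-\widehat\pi).$$

Subtracting gives $(1+\beta)\widehat\pi-1\le\mathbb E[X_t\mid\mathcal G]+2|\mathcal D_t|$ on $E$.

Multiply by $\mathbf 1_E$, take expectations, and sum over $(v,a)$. All terms are integrable by (7) and (8). ∎

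### C.2 Scores Cannot Move Far

**Lemma C.2.** $\sum_tX_t\le14\,C/\sqrt\ell$.

*Proof.* An opened type contributes its score increment along the path of the run at every decision of its block that follows its opening. This increment is zero when the type is not alive. The contributions telescope to a difference of two scores, which is at most $2(Z+b)$ by Lemma B.1. Since $Z+b\le7\sqrt\ell$, the claim follows from (8). ∎

### C.3 Look-Ahead Is Wasted

**Lemma C.3.** $\sum_t\mathbb E|\mathcal D_t|\le2\,\mathbb E\,C/\sqrt\ell$.

*Proof.* For $i\in\mathcal D_t$, take the first handle of type $i$ that is deep for $(v_t,a_t)$. Let $z_{t,i}$ be the coin for which its node extends $v_t(a_t,z_{t,i})$. Creating that handle required at least $b+1$ calls whose inputs have type $i$ and lie in the subtree rooted at $v_t(a_t,z_{t,i})$.

The true coin $z_t$ is fair and independent of everything the algorithm has seen when it chooses $a_t$. Whenever $z_t\ne z_{t,i}$, charge those $b+1$ calls to the pair $(t,i)$.

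Calls charged at step $t$ have inputs in the subtree rooted at $v_t(a_t,1-z_t)$. Within a block these subtrees are disjoint, because they leave the path of the run at different depths. Calls on different types are also distinct. Thus no call is charged twice, and

$$\mathbb E\,C\ge(b+1)\sum_t\mathbb E\sum_{i\in\mathcal D_t}\mathbf 1\{z_t\ne z_{t,i}\}=\frac{b+1}2\sum_t\mathbb E|\mathcal D_t|.$$

Finally, $b\ge\sqrt\ell$. ∎

### C.4 Conclusion

Sum Lemma C.1 over the active steps and apply Lemmas C.2 and C.3. This gives

$$\sum_t\mathbb E\,p_{v_t,a_t}\le\frac{T\mu}2+\frac{18\,\mathbb E\,C}{(1+\beta)\sqrt\ell}.$$

By (2), (7), $\kappa_t\le1$ and $\ell=L/2$,

$$\mathrm{TEIG}\le\Delta\Big(\mu+\frac{36\sqrt2}{0.99}\cdot\frac{Q}{(1+\beta)\,T\sqrt L}\Big).$$

Since $36\sqrt2/0.99<52$ and $1+\beta>\log_2A$, part (c) follows. ∎

## Appendix D. Proof of Theorem 3.2(a) and (d)

**The estimator.** At the start of each block, draw $n$ independent types and carry them through the idle steps. At an active step, one call per type and free evaluations of $g$ give $e_{v_t,a}(\tau_i)$ for every $a$. Before a disclosure, report

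$$\widehat U_t(a)=\frac{\sum_iw(\tau_i)\,e_{v_t,a}(\tau_i)}{\sum_iw(\tau_i)},$$

with $w$ as in (4). At idle steps and after a disclosure, report zero, which is exact.

After observing $(\xi_t,z_t)$, repeat the call for each type until the successor under $\xi_t$ has coin $z_t$. The coin can be read from $g$, and this takes two calls on average. The expected cost is therefore at most $3n$ per step. The output depends only on the history and on types drawn in the current block, so the window is $L$.

**Accuracy.** Fix $p$, a design $a$, and a history without a disclosure. By (5),

$$U_t(a)=\frac{\mathbb E_\tau[w\,e_{v_t,a}]}{\mathbb E_\tau[w]},$$

where $\mathbb E_\tau$ is expectation over a fresh type. The variables $w(\tau_i)\big(e_{v_t,a}(\tau_i)-U_t(a)\big)$ are independent and centred. Since $w\le1$, their variance is at most

$$\mathbb E_\tau\big[w\,(e_{v_t,a}-U_t(a))^2\big]\le\tfrac14.$$

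Since $w\ge0.99$,

$$\mathbb E\big|\widehat U_t(a)-U_t(a)\big|\le\frac1{2\cdot0.99\sqrt n}\le\frac1{\sqrt n}.$$

This proves (a), and shows that the bias is at most $n^{-1/2}$.

**Closing the loop.** Run Algorithm 1 with this estimator, uniform $\nu$, and

$$H=\log A,\qquad n=10^4,\qquad K=\lceil2500\sqrt L\log A\rceil.$$

For every fixed $p$, Theorem 3.1 bounds the expected loss in $U_t$ relative to the best design by $0.02+\sqrt{2/2500}<0.05$. Summing over the active steps and averaging over $p$,

$$\mathrm{TEIG}\ge\sum_t\mathbb E\max_a\mathcal I_t(a)-0.05\,\Delta.$$

Before reaching a node, the algorithm has used only table entries at its strict ancestors and in earlier blocks. It is therefore one-step, and (6) gives $\mathrm{TEIG}\ge\Delta(\mu+0.1)$. Its cost is at most $3nKT=O(T\sqrt L\log A)$, which proves (d). ∎
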